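# LIMITS TO THE REGULARITY OF LAGRANGE MULTIPLIER FUNCTIONS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.**

Glad proved that Fletcher's multiplier function turns every constrained minimum in $\mathbb R^n$ into an unconstrained local minimum, provided that the constraint derivative has full rank. The same question is studied here in Banach spaces, for twice continuously differentiable data with surjective constraint derivative. A continuous multiplier function with this property always exists. In $L_\infty$, $C[0,1]$ and $L_1$, however, no modulus of continuity can be guaranteed, even for polynomials of degree at most three under linear constraints. In $L_p$ with $1<p<2$ the best Hölder exponent for linear constraints is exactly $2-2/p$. Among Banach lattices, Hölder continuous multiplier functions exist for all problems precisely in the superreflexive ones.

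## 1. INTRODUCTION.

Most of the local theory of multiplier methods assumes the second order sufficient condition. Theorem 4.1 of Glad [1] is an exception. It states that

$$F(x)=f(x)+\tilde\mu(x)^Th(x)+c\,h(x)^Th(x),\qquad \tilde\mu=-(h_xh_x^T)^{-1}h_xf_x^T,$$

has a local minimum at the constrained minimum for large $c$, even when the problem is singular.

This matters in function spaces. If the Hessian of the Lagrangian is coercive on the tangent space, that space is isomorphic to a Hilbert space. Every problem with a non-Hilbertian tangent space is therefore singular, and Glad's theorem is the natural one to extend.

The purpose of this paper is to find how much regularity of $\tilde\mu$ survives the extension. All multiplier functions are admitted, whatever formula they are given by. The table shows what can be guaranteed for $C^2$ data with surjective constraint derivative.

| Space | Affine constraints | General constraints |
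|---|---|---|
| $L_1$ | continuity, but no modulus | the same |
| $L_p$, $1<p<2$ | Hölder exponent exactly $2-2/p$ | exponent between $p-1$ and $2-2/p$ |
| $L_p$, $2\le p<\infty$ | Lipschitz continuity | the same |
| $L_\infty$, $C[0,1]$ | continuity, but no modulus | the same |

The main result is the lower bound, Theorem 5.1. In $L_\infty$ it excludes more than multiplier functions. There is a cubic problem with linear constraints such that no function with a Hölder continuous derivative both agrees with $f$ on the feasible set and has a local minimum at the solution.

## 2. FORMULATION OF THE PROBLEM.

Let $X$ and $Z$ be real Banach spaces and consider

(P) minimize $f(x)$ subject to $h(x)=0$, where $f:X\to\mathbb R$ and $h:X\to Z$.

The following assumptions are made throughout. The origin is a local solution with $f(0)=0$, the functions $f$ and $h$ are twice continuously Fréchet differentiable near $0$, and $h_x(0)$ is surjective. No second order condition is imposed. The feasible set is called $M$, and

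$$L(x,\mu)=f(x)+\langle\mu,h(x)\rangle,\qquad \mu\in Z^*.$$

A map $\tilde\mu$ from a neighbourhood of $0$ to $Z^*$ is an *exact multiplier function* if, for some $c>0$,

$$L(x,\tilde\mu(x))+c\|h(x)\|^2\ge0\quad\text{for all $x$ near }0.$$

A *modulus* is a continuous increasing concave function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. It satisfies $\omega(ts)\le(1+t)\omega(s)$, and $\omega(s)\ge s\omega(1)$ for $s\le1$. A map $\varphi$ *has modulus* $O(\omega)$ if $\|\varphi(x)-\varphi(x')\|\le K\omega(\|x-x'\|)$ near $0$ for some $K$.

The Euclidean norm is written $|\cdot|$ and expectation $\mathbb E$. The letter $C$ denotes constants that may change from line to line. The spaces $L_p$ are taken over $[0,1]$.

By the Lyusternik–Graves theorem [8] there is a ball around $0$ on which $f_x$ and $h_x$ are bounded and Lipschitz, $h_x(x)$ is surjective, and

$$\|\mu\|\le C\|h_x(x)^*\mu\|,\qquad \operatorname{dist}(x,M)\le C\|h(x)\|. \tag{2.1}$$

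## 3. A SURVEY OF EARLIER RESULTS.

### 3.1. Multiplier Functions.

Hestenes [2] showed that a constant multiplier is exact for nonsingular problems in $\mathbb R^n$. Variable multipliers were introduced by Fletcher [3] and studied in general form by Mårtensson [4], whose conditions give a semidefinite Hessian in the singular case. Glad [1] obtained an actual local minimum for Fletcher's choice.

Later work includes explicit thresholds for the penalty parameter [5] and exact augmented Lagrangians in Hilbert spaces [6]. These constructions use an inner product. The nondifferentiable function $f+c\|h\|$ needs none, and by (2.1) it is exact in every Banach space; see [7].

### 3.2. Nonlinear Maps Between Banach Spaces.

Fletcher's multiplier solves a best approximation problem. Best approximation from a fixed subspace of $L_q$, $2\le q<\infty$, is Hölder continuous with exponent $2/q$ on bounded sets (Björnestål [9]). This gives the affine case of Theorem 4.2(iii). Part (iv) of that theorem rests on the extension theorem of Ball [10] and Naor, Peres, Schramm and Sheffield [11].

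Obstructions to regular retractions and extensions go back to Lindenstrauss [12]. Section 5 uses subspaces that are graphs of linear maps, together with averaging over a cube or Gaussian space. These devices are adapted from Johnson and Lindenstrauss [13] and Naor [14]. The last estimate in case (a) is a finite form of Kalton's result [15] that a quotient map from $\ell_1$ onto $\ell_2$ has no uniformly continuous section on the sphere.

Such results do not apply directly to (P). An exact multiplier function need not be a best approximation, and the map to be approximated must be the derivative of a smooth function that has a minimum on $M$. In $L_\infty$ no quadratic problem with linear constraints gives any obstruction (Theorem 4.3).

## 4. EXISTENCE OF EXACT MULTIPLIER FUNCTIONS.

Define

$$d(x)=\min_\mu\|L_x(x,\mu)\|$$

and let $\lambda(x)$ be a minimizer. By the Hahn–Banach theorem the minimum is attained and equals the norm of $f_x(x)$ on $\ker h_x(x)$. From (2.1) it follows that $\lambda$ is bounded, that $d$ is Lipschitz, and that

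$$\|\lambda(x)-\lambda(x')\|\le C\big(d(x)+d(x')+\|x-x'\|\big). \tag{4.1}$$

**Theorem 4.1.** If $\|L_x(x,\tilde\mu(x))\|\le Cd(x)$ near $0$, then $\tilde\mu$ is exact.

Proof: Let $y\in M$ be near $0$, with $d(y)>0$. Take a unit vector $e\in\ker h_x(y)$ with $f_x(y)e\le-d(y)/2$. For small $s>0$, (2.1) gives a feasible point within $Cs^2$ of $y+se$. Hence

$$0\le f(y)-sd(y)/2+Cs^2 .$$

This forces $f(y)>0$, and $s=\sqrt{f(y)}$ gives $d(y)\le C\sqrt{f(y)}$. The last bound is trivial when $d(y)=0$.

Given $x$ near $0$, choose $y\in M$ with $\|x-y\|\le C\|h(x)\|$. By (2.1), $\tilde\mu$ is bounded, so

$$\|L_x(y,\tilde\mu(x))\|\le C\sqrt{f(y)}+C\|h(x)\|.$$

Taylor's formula at $y$ now gives

$$L(x,\tilde\mu(x))\ge f(y)-C\sqrt{f(y)}\,\|h(x)\|-C\|h(x)\|^2\ge-C'\|h(x)\|^2. \qquad\square$$

Suppose that $h_x(0)$ has a bounded right inverse $R$. Then $\tilde\mu=-((h_xR)^*)^{-1}R^*f_x$ is continuously differentiable. It is also exact, because $\tilde\mu-\lambda=-((h_xR)^*)^{-1}R^*L_x(x,\lambda)$. The next theorem needs no right inverse.

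**Theorem 4.2.** Problem (P) has an exact multiplier function which is

(i) continuous, for every $X$;

(ii) Hölder continuous, if $X$ is superreflexive;

(iii) Hölder continuous with exponent $p-1$ if $X=L_p$, $1<p<2$, and with exponent $2-2/p$ if in addition $h$ is affine;

(iv) Lipschitz continuous, if $X=L_p$, $2\le p<\infty$.

Proof: In each case exactness will follow from Theorem 4.1.

(i) If $d(x)>0$, then $\|L_x(x',\lambda(x))\|<2d(x')$ for $x'$ near $x$. A partition of unity therefore gives a continuous $\tilde\mu$ on $\{d>0\}$ with $\|L_x(x,\tilde\mu(x))\|\le2d(x)$. Put $\tilde\mu=\lambda$ where $d=0$. At such a point $x$, (2.1) gives $\|\tilde\mu(x')-\tilde\mu(x)\|\le C\|x'-x\|$.

(ii) By [16], $X$ can be renormed so that, for some $q<\infty$ and $\kappa>0$, all $g,g'\in X^*$ satisfy

$$\|(g+g')/2\|^q+\kappa\|g-g'\|^q\le(\|g\|^q+\|g'\|^q)/2 .$$

Take $g=L_x(x,\lambda(x))$ and $g'=L_x(x,\lambda(x'))$. Both have norm at most $d(x)+C\|x-x'\|$, and their midpoint has norm at least $d(x)$. With (2.1) this gives $\|\lambda(x)-\lambda(x')\|^q\le C\|x-x'\|$.

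(iii) Let $q=p/(p-1)$. For two points with $\delta=\|x_1-x_2\|\le1$ put

$$\lambda_i=\lambda(x_i),\quad g_i=L_x(x_i,\lambda_i),\quad z_i=|g_i|^{q-2}g_i,\quad I=\int(z_1-z_2)(g_1-g_2).$$

Minimality of $\lambda_i$ means that $h_x(x_i)z_i=0$. Also

$$g_1-g_2=h_x(x_1)^*(\lambda_1-\lambda_2)+e,\qquad \|e\|_q\le C\delta.$$

Since $I\ge2^{2-q}\|g_1-g_2\|_q^q$, it follows that

$$\|\lambda_1-\lambda_2\|\le C(I^{1/q}+\delta). \tag{4.2}$$

Pointwise one has

$$|z_1-z_2|^2\le(q-1)(|g_1|+|g_2|)^{q-2}(z_1-z_2)(g_1-g_2).$$

The inequalities of Cauchy–Schwarz and Hölder then give $\int|z_1-z_2||e|\le CI^{1/2}\delta$. Consequently

$$I\le CI^{1/2}\delta+C\|h_x(x_1)-h_x(x_2)\|\,\|\lambda_1-\lambda_2\| .$$

If $h$ is affine, then $I\le C\delta^2$ and (4.2) gives the exponent $2/q=2-2/p$. In general $I\le C\delta^2+C\delta I^{1/q}$. Then $I\le C\delta^p$, and the exponent is $p/q=p-1$.

(iv) Let $K>0$ be a Lipschitz constant of $d$. Choose a maximal subset $S$ of the ball such that $d(s)+d(s')\le2K\|s-s'\|$ for distinct $s,s'\in S$. By (4.1), $\lambda$ is Lipschitz on $S$.

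By [10] and [11], a Lipschitz map from a subset of $L_p$, $2\le p<\infty$, into a Banach space with modulus of convexity of power type 2 has a Lipschitz extension to $L_p$. The space $Z^*$ is isomorphic to a subspace of $L_q$ with $1<q\le2$, so it has an equivalent norm of this kind. Let $\tilde\mu$ be such an extension of $\lambda|_S$.

For $x\notin S$, maximality gives $s\in S$ with

$$2K\|x-s\|<d(x)+d(s)\le2d(x)+K\|x-s\|.$$

Therefore $\|L_x(x,\tilde\mu(x))\|\le d(s)+C\|x-s\|\le Cd(x)$. $\square$

**Theorem 4.3.** Let $X=L_\infty$ or $X=C[0,1]$. If $f$ is a polynomial of degree at most two and $h$ is linear, there is a continuous affine exact multiplier function.

Proof: Write $f(x)=\ell(x)+\frac12Q(x,x)$ with $Q$ symmetric. Then $\ell=0$ and $Q\ge0$ on the subspace $M$. Identify $X$ with the continuous functions on a compact set. By Grothendieck's theorem [17], $Q$ is bounded in the norm of $H=L_2(m)$ for some probability measure $m$ on that set.

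Let $\Pi$ be the orthogonal projection of $H$ onto the orthogonal complement of $M$. The functional $z\mapsto-\ell(z)-Q(x,\Pi z)$ vanishes on $M$, so it equals $h^*\tilde\mu(x)$ with $\tilde\mu$ continuous and affine. Then

$$L(x,\tilde\mu(x))=\tfrac12Q(x-\Pi x,x-\Pi x)-\tfrac12Q(\Pi x,\Pi x)\ge-C\operatorname{dist}(x,M)^2,$$

and (2.1) completes the proof. $\square$

## 5. LOWER BOUNDS.

### 5.1. The Main Theorem.

The space $X$ *contains $\ell_p^n$ uniformly* if for every $n$ there is a linear map $J:\ell_p^n\to X$ with $\|e\|\le\|Je\|\le C\|e\|$, where $C$ is independent of $n$. The copies are *uniformly complemented* if there are also linear maps $R:X\to\ell_p^n$ with $RJ=\mathrm{id}$ and $\|R\|\le C$. For $p=\infty$ this is automatic by the Hahn–Banach theorem.

**Theorem 5.1.** Let $\omega$ and $\omega_0$ be moduli. Assume one of the following.

(a) $X$ contains $\ell_\infty^n$ uniformly.

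(b) $X$ contains $\ell_1^n$ uniformly complemented.

(c) For some $1<p<2$, $X$ contains $\ell_p^n$ uniformly and $\ell_2^n$ uniformly complemented, and $\omega(s)=o(s^{2-2/p})$ as $s\to0$.

Then there is a problem (P), with $f$ a continuous polynomial of degree at most three and $h$ linear, such that no $\tilde\mu$ with modulus $O(\omega)$ and no $c>0$ satisfy

$$L(x,\tilde\mu(x))+c\|h(x)\|\,\omega_0(\|h(x)\|)\ge0\quad\text{for all $x$ near }0. \tag{5.1}$$

In case (b), $f$ is quadratic. In cases (a) and (c) there is, moreover, no differentiable function $F\ge0$ near $0$ which equals $f$ on $M$ and whose derivative has modulus $O(\omega)$.

The choice $\omega_0(s)=s$ gives exactness as defined in Section 2. A modulus equal to $1/\log(1/s)$ for small $s$ covers all penalty terms $c\|h\|^\beta$ with $\beta>1$ at once.

### 5.2. Three Finite Dimensional Problems.

The idea is to let the constraints keep a polynomial small and nonnegative, while its derivative across the constraints stays large. Exactness then nearly determines the multiplier.

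**Theorem 5.2.** Let $\omega$ be as in case (a), (b) or (c), let $K\ge1$ and let $0<\varepsilon\le1$. There are a finite dimensional space $E=E'\times E''$ with the maximum norm and unit ball $B$, a subspace $Y\subset E$, and a polynomial $P$ with the following properties.

(i) $P$ depends only on the component in $E'$. It is the sum of a quadratic and a cubic form, each bounded by $1$ on $B$.

(ii) $P\ge0$ on $Y\cap\varepsilon^{-1}B$, and $P\le\varepsilon$ on $Y\cap B$.

(iii) No map $\nu$ from $B$ to the annihilator $Y^\perp\subset E^*$ satisfies both

$$\|\nu(x)-\nu(x')\|\le K\omega(\|x-x'\|), \tag{5.2}$$

$$\|\nu(y)+P_x(y)\|\le1/8\quad\text{for }y\in Y\cap B. \tag{5.3}$$

In case (a), $E=E'=\ell_\infty^N$ for some $N$. In case (b), $E=E'=\ell_1^N$ and $P$ is quadratic. In case (c), $E'$ is $\sqrt3$-isomorphic to a Euclidean space and $E''=\ell_p^N$. In cases (a) and (c), (iii) holds even for maps defined only on $Y\cap B$.

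Proof: Let $\Omega=\{-1,1\}^n$ carry the uniform distribution. Write $\sigma^j$ for $\sigma$ with the $j$th sign reversed, and put $\Delta_j\varphi(\sigma)=\varphi(\sigma)-\varphi(\sigma^j)$. Every $\varphi:\Omega\to\mathbb R^n$ satisfies

$$|\mathbb E\langle\varphi(\sigma),\sigma\rangle|=\tfrac12\Big|\sum_j\mathbb E\,\sigma_j\Delta_j\varphi_j\Big|\le\tfrac12\sum_j\mathbb E|\Delta_j\varphi_j|. \tag{5.4}$$

In cases (a) and (c) the polynomial is

$$P=t\langle u,a\rangle+\delta(t^2+|a|^2),\qquad\delta=\varepsilon/3. \tag{5.5}$$

The scalar $t$ and the Euclidean vectors $u,a$ will be linear functions on $E'$ of norm at most one, and $|u|\le\delta^2\|y\|$ will hold for $y\in Y$. This gives (i). It also gives (ii), since $|t\langle u,a\rangle|\le\delta|t||a|$ on $Y\cap\delta^{-1}B$.

In each case, suppose that $\nu$ satisfies (5.2) and (5.3). A contradiction is obtained when the dimension is large enough in terms of $K$, $\varepsilon$ and $\omega$.

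*Case (a).* Choose a finite set $\Theta\subset\mathbb R^n$ of vectors of length $2$ such that $\max_{\theta\in\Theta}\langle\theta,z\rangle\ge|z|$ for all $z$. Define

$$S:\mathbb R^n\to\ell_\infty(\Theta),\quad Sz=(\langle\theta,z\rangle)_\theta,\qquad V:\ell_\infty(\Omega)\to\mathbb R^n,\quad Vw=\mathbb E_\tau\, w(\tau)\tau .$$

Bessel's inequality gives $\|V\|\le1$. Khintchine's inequality gives $\|V^*z\|=\mathbb E_\tau|\langle z,\tau\rangle|\ge|z|/2$.

Let $E$ consist of the points

$$(t,w,b,v)\in\mathbb R\times\ell_\infty(\Omega)\times\ell_\infty(\Omega)\times\ell_\infty(\Theta),$$

with the maximum norm. Use (5.5) with $u=Vw$ and $a=Vb$, and let $Y$ be given by the equation

$$SVw=\delta^2v .$$

On $Y$ one has $|u|\le\|Su\|=\delta^2\|v\|$, as required.

Consider the points $y_\sigma=(1,0,b_\sigma,0)\in Y\cap B$, where

$$b_\sigma(\tau)=\sin\big(\langle\sigma,\tau\rangle/\sqrt n\big).$$

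They satisfy $\|y_\sigma-y_{\sigma^j}\|\le2/\sqrt n$. The addition formula for the sine gives

$$Vb_\sigma=\beta_n\sigma/\sqrt n,\qquad\beta_n=\sqrt n\,\sin(n^{-1/2})\cos^{n-1}(n^{-1/2})\to e^{-1/2}.$$

Since $\nu(y_\sigma)\in Y^\perp$, it has the form $(0,V^*S^*m,0,-\delta^2m)$ with $m=m(\sigma)\in\ell_1(\Theta)$. The derivative of $P$ at $y_\sigma$ has $w$-component $V^*Vb_\sigma$ and $v$-component zero. Thus (5.3) and (5.2) imply

$$|S^*m+Vb_\sigma|\le\tfrac14,\qquad\|m\|_1\le\tfrac18\delta^{-2},\qquad\|\Delta_jm\|_1\le K\delta^{-2}\omega(2/\sqrt n).$$

Apply (5.4) to $S^*m=\sum_\theta m_\theta\theta$, followed by the Cauchy–Schwarz inequality:

$$(\beta_n-\tfrac14)\sqrt n\le\tfrac12\sum_{j,\theta}\mathbb E|\Delta_jm_\theta||\theta_j|\le\tfrac12\Big(\sum_j\mathbb E\|\Delta_jm\|_1\Big)^{1/2}\Big(\sum_{j,\theta}\mathbb E|\Delta_jm_\theta|\,\theta_j^2\Big)^{1/2}.$$

Since $\mathbb E|\Delta_jm_\theta|\le2\mathbb E|m_\theta|$ and $|\theta|=2$, the last sum is at most $8\mathbb E\|m\|_1\le\delta^{-2}$. Hence

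$$\beta_n-\tfrac14\le\tfrac12\delta^{-2}\big(K\omega(2/\sqrt n)\big)^{1/2},$$

which is false for large $n$.

*Case (b).* Choose $\delta>0$ with $K\omega(\delta)+\delta\le1/8$. Put

$$E_1=\ell_1^n\oplus_1\ell_1(\Omega),\qquad Y_1=\Big\{(a,m):n\delta a=\sum_\tau m_\tau\tau\Big\}.$$

Let $E_2$ be the $\ell_1$-space indexed by the extreme points of the unit ball of $E_1^*$. Let $\Lambda:E_2\to E_1^*$ send each basis vector to the corresponding extreme point. Then $\Lambda^*$ is an isometric embedding. Define

$$E=E_1\oplus_1E_2,\qquad Y=Y_1\times\Lambda^{-1}(Y_1^\perp),\qquad P(x_1,x_2)=\langle\Lambda x_2,x_1\rangle .$$

The form $P$ vanishes on $Y$, and (i) and (ii) hold.

The annihilator of $\Lambda^{-1}(Y_1^\perp)$ is $\Lambda^*Y_1$. The second component of $\nu(x_1,0)$ can therefore be written $-\Lambda^*\varphi(x_1)$ with $\varphi(x_1)\in Y_1$. The map $\varphi$ satisfies (5.2), and $\|\varphi(y)-y\|\le1/8$ on the unit ball of $Y_1$.

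The point $x_\sigma=(\sigma/(2n),0)$ lies within $\delta$ of $(\sigma/(2n),\delta e_\sigma/2)$, which belongs to that ball. Hence $\|\varphi(x_\sigma)-x_\sigma\|\le1/4$. Writing $\varphi(x_\sigma)=(a(\sigma),m(\sigma))$, one obtains $\langle a(\sigma),\sigma\rangle\ge1/4$.

On the other hand $\|x_\sigma-x_{\sigma^j}\|=1/n$, and the equation of $Y_1$ gives

$$|\Delta_ja_j|\le\frac{\|\Delta_jm\|_1}{n\delta}\le\frac{K\omega(1/n)}{n\delta}.$$

By (5.4), $1/4\le K\omega(1/n)/(2\delta)$, which is false for large $n$.

*Case (c).* By Kashin's theorem [18] there is $\kappa>0$ such that, for every even $N$, some subspace $G\subset\mathbb R^N$ of dimension $N/2$ satisfies $\|v\|_1\ge\kappa\sqrt N|v|$ for all $v\in G$. Hölder's inequality gives $\|v\|_p\ge\kappa N^{1/p-1/2}|v|$ on $G$.

Let $E'=\mathbb R\times G\times G$, with points $(t,u,a)$ and norm $\max(|t|,|u|,|a|)$. Let $E''=\ell_p^N$, with points $v$. Use (5.5) and put

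$$Y=\{v\in G,\ u=\rho v\},\qquad\rho=\delta^2\kappa N^{1/p-1/2}.$$

Then $|u|\le\delta^2\|v\|_p$ on $Y$.

Let $\Pi$ be the orthogonal projection onto $G$, and let $g$ be a standard Gaussian vector in $\mathbb R^N$. Let $a(g)$ be the point of the Euclidean unit ball nearest to $\Pi g/\sqrt N$. Denote by $\nu_u(g)\in G$ and $\nu_v(g)\in\mathbb R^N$ the $u$- and $v$-components of $\nu(1,0,a(g),0)$. Membership in $Y^\perp$ and (5.3) give

$$\Pi\nu_v=-\rho\nu_u,\qquad|\nu_u+a(g)|\le1/8 .$$

The vector $\nu_v$ is a bounded function of $\Pi g$, so it is independent of $g-\Pi g$. With $\chi=|\Pi g|/\sqrt N$ it follows that

$$\mathbb E\langle\nu_v,g\rangle=-\rho\,\mathbb E\langle\nu_u,\Pi g\rangle\ge\rho\sqrt N\;\mathbb E\big[\min(\chi^2,\chi)-\chi/8\big].$$

As $N\to\infty$, $\chi\to1/\sqrt2$ in mean square. The right side is therefore at least $\rho\sqrt N/4$ for large $N$.

Let $g^{(j)}$ be $g$ with its $j$th coordinate replaced by zero. It is independent of $g_j$, and $|a(g)-a(g^{(j)})|\le|g_j|/\sqrt N$. Thus (5.2) gives

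$$\mathbb E\,g_j\nu_{v,j}(g)=\mathbb E\,g_j\big(\nu_{v,j}(g)-\nu_{v,j}(g^{(j)})\big)\le K\,\mathbb E\big[|g_j|\,\omega(|g_j|/\sqrt N)\big]\le2K\omega(N^{-1/2}).$$

Summing over $j$ and putting $s=N^{-1/2}$ yields

$$\omega(s)\ge\frac{\delta^2\kappa}{8K}\,s^{2-2/p}.$$

For large $N$ this contradicts the assumption on $\omega$. $\square$

### 5.3. Proof of the Main Theorem.

*Placing one problem in $X$.* There is a constant $C_0\ge1$ with the following property. Given a space $E$ from the relevant case of Theorem 5.2 and a closed subspace $X_0\subset X$ of finite codimension, there are linear maps $J:E\to X_0$ and $R:X\to E'$ with

$$\|e\|\le\|Je\|\le C_0\|e\|,\qquad\|R\|\le C_0,\qquad RJ(e',e'')=e'. \tag{5.6}$$

To see this, let $X_0$ have codimension $m$, and let $r$ be one of the exponents in the hypothesis. In a copy of $\ell_r^{n(m+1)}$, each group of $m+1$ coordinates supports a unit vector whose image lies in $X_0$. These $n$ disjointly supported vectors span a norm-one complemented isometric copy of $\ell_r^n$ in $\ell_r^{n(m+1)}$. The copies in the hypothesis can thus be taken inside $X_0$ with unchanged constants.

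This proves (5.6) in cases (a) and (b). In case (c), first embed $E'$ in $X_0$ with a left inverse $R$, then embed $E''$ in $X_0\cap\ker R$, and rescale.

*Construction of $f$ and $h$.* Suppose that $E_i,Y_i,P_i,J_i,R_i$ have been chosen for $i<k$, and put $D_k=\sum_{i<k}J_iE_i$. Choose a closed subspace $X_k$ of finite codimension, contained in $X_i\cap\ker R_i$ for all $i<k$, such that

$$\|e\|\le2\|e+x\|\qquad(e\in D_k,\ x\in X_k). \tag{5.7}$$

For (5.7) it suffices to intersect the kernels of finitely many unit functionals that norm $D_k$ up to a factor two. Let $\Pi_k$ be a bounded projection of $X$ onto $X_k$ which vanishes on $D_k$. Set

$$r_k=\frac1{kC_0},\qquad\gamma_k=2^{-k}\Big(\frac{r_k}{C_0\|\Pi_k\|}\Big)^3,$$

and choose $s_k>0$ with $\omega(s_k)+\omega_0(s_k)\le\gamma_k$.

Take $E_k,Y_k,P_k$ from Theorem 5.2 with

$$K=1/\gamma_k,\qquad\varepsilon=\varepsilon_k=\min(s_k,r_k/4).$$

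Take $J_k:E_k\to X_k$ and $R$ from (5.6), and put $R_k=R\Pi_k$. The induction gives $R_kJ_i=0$ whenever $i\ne k$.

Regard $P_k$ as a polynomial on $E_k'$ and define

$$f(x)=\sum_k\gamma_kP_k(R_kx/r_k).$$

Each homogeneous part of the $k$th term is bounded by $2^{-k}$ on the unit ball. Thus $f$ is a continuous polynomial of degree at most three, quadratic in case (b), and

$$f(r_kJ_ke)=\gamma_kP_k(e)\qquad(e\in E_k). \tag{5.8}$$

Let $M$ be the closed linear span of the spaces $J_kY_k$, and let $h:X\to X/M$ be the quotient map.

If $y=\sum J_ky_k$ is a finite sum with $y_k\in Y_k$ and $\|y\|\le1$, then (5.7) gives $\|y_k\|\le4$. Hence $\|y_k/r_k\|\le1/\varepsilon_k$, and every term of $f(y)$ is nonnegative. By continuity the origin is a local solution of (P).

*Nonexistence of $\tilde\mu$.* Suppose that $\tilde\mu$ has modulus $O(\omega)$ and satisfies (5.1). The map $\psi=h^*\tilde\mu$ has values in $M^\perp$. Apply (5.1) at $y+z$, where $y\in M$ is small and $\|z\|=s$ is small, and expand around $y$. Taking the infimum over $z$ gives

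$$\|f_x(y)+\psi(y)\|\le f(y)/s+A\big(\omega(s)+\omega_0(s)\big) \tag{5.9}$$

for some constant $A$. Enlarge $A$ so that $\|\psi(x)-\psi(x')\|\le A\omega(\|x-x'\|)$ near $0$.

Since $\|r_kJ_k\|\le1/k$, the map

$$\nu(e)=\gamma_k^{-1}(r_kJ_k)^*\psi(r_kJ_ke)$$

is defined on the unit ball of $E_k$ for large $k$. Its values lie in $Y_k^\perp$. For large $k$ it satisfies (5.2) with $K=1/\gamma_k$.

Note that $s_k\to0$. For $y$ in the unit ball of $Y_k$, (5.8) and (5.9) with $s=s_k$ give

$$\|\nu(y)+(P_k)_x(y)\|\le\frac1{k\gamma_k}\Big(\frac{\gamma_k\varepsilon_k}{s_k}+A\gamma_k\Big)\le\frac{1+A}k .$$

Thus (5.3) also holds for large $k$, contrary to Theorem 5.2.

*Nonexistence of $F$.* In case (a) or (c), suppose that $F$ is as in the last assertion of the theorem. On $M$ put $\psi=F_x-f_x$. This map has values in $M^\perp$ and modulus $O(\omega)$. Expanding $F(y+z)\ge0$ around $y$ gives (5.9) again. The preceding argument then produces a forbidden map $\nu$ on the unit ball of $Y_k$. $\square$

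### 5.4. Consequences.

**Corollary 1.** In each of $L_1$, $L_\infty$ and $C[0,1]$ there is a problem of degree at most three with linear constraints that has no Hölder continuous exact multiplier function. In $L_p$, $1<p<2$, there is such a problem for which no exact multiplier function has Hölder exponent greater than $2-2/p$.

Proof: The spaces $L_\infty$ and $C[0,1]$ satisfy (a), and $L_1$ satisfies (b). Take $\omega(s)=1/\log(1/s)$ for small $s$.

For $1<p<2$, the space $L_p$ contains $\ell_p$, and the Rademacher functions span a complemented copy of $\ell_2$. Apply (c) with $\omega(s)=s^{2-2/p}/\log(1/s)$ for small $s$. $\square$

**Corollary 2.** A Banach lattice $X$ is superreflexive if and only if every problem (P) on $X$ has a Hölder continuous exact multiplier function.

Proof: One direction is Theorem 4.2(ii). If a Banach lattice $X$ is not superreflexive, then $X$ or $X^*$ contains $\ell_\infty^n$ uniformly [19, Section 1.f]. The first alternative is (a). In the second, the spaces $\ell_1^n$ are uniformly isomorphic to quotients of $X$, and lifting their basis vectors gives (b). Theorem 5.1 applies with the logarithmic modulus above. $\square$

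## 6. SUMMARY AND DISCUSSION.

Glad's theorem holds in every Banach space if the multiplier function is only required to be continuous. For linear constraints in $L_p$, the best Hölder exponent rises as $2-2/p$ up to $p=2$, equals one for all finite $p\ge2$, and drops to zero at $p=\infty$. For $1<p<2$ the bound $O(s^{2-2/p})$ cannot be replaced by any fixed modulus that is $o(s^{2-2/p})$.

Glad pointed out that a semidefinite Hessian does not ensure a local minimum. In $L_\infty$ this distinction decides the outcome. Under linear constraints every quadratic problem has an affine exact multiplier function, while cubic problems can defeat any prescribed modulus. Degree three is therefore the least possible for the example in this space.

The examples have infinitely many constraints and an uncomplemented tangent space, as the remark after Theorem 4.1 shows they must. They also have a finite dimensional meaning. Keeping the first $k$ blocks gives problems with uniformly bounded data, each covered by Glad's theorem. By the proof in Section 5.3, the size of the neighbourhood, the parameter $c$ and the constant in the modulus cannot all be chosen independently of $k$.

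Two questions are not settled here. For nonlinear constraints in $L_p$, $1<p<2$, the best exponent is only shown to lie between $p-1$ and $2-2/p$. It is also left open whether Corollary 2 holds without the lattice assumption.
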